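# How Much Data Is Needed to Learn Genuine Invariance in Nonlinear Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation asks a network to be invariant only on the training orbits. For linear networks this is known to give invariance everywhere. We determine how many examples make the same true for a single nonlinear network of finite width. Consider a compact group and an analytic network with $r$ first-layer neurons and $q$ parameters outside its first weight matrix. We prove that, given more than $2\alpha r+3r^2+q$ generic inputs, every such network that is constant on their orbits is exactly invariant on all of $\mathbb R^d$. Here $\alpha$ is a multiplicity of the representation, equal to $d/|G|$ when $G$ permutes the coordinates freely. For two-layer tanh networks we use the Ax–Schanuel theorem to improve the bound to $O((\alpha+1)r)$. For standard image symmetries we prove matching lower bounds: augmentation divides the cost of the first layer by a factor of order $|G|$, and saves nothing on the deeper layers. We then compare the global optima of data augmentation, regularization and hard-wiring.

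## 1 Introduction

A known symmetry can be built into a model, or the model can be made to learn it through data augmentation or a penalty. A hard-wired model is invariant at every input, whereas the data-driven methods only see the training orbits. Moskalev et al. (2023) call an invariance *genuine* if it does not depend on the input distribution. In their experiments with ReLU networks, the invariance learned from augmentation was not genuine.

Duan and Montúfar (2025) settled the matter for rank-constrained linear networks with the squared loss. In that setting augmentation and hard-wiring have the same critical points, and the regularized optimum converges to the hard-wired one. Their experiments with two-layer nonlinear networks indicate that invariance is learned there too once the sample is large enough. They also indicate that a narrow hidden layer helps, and that the learned invariance survives a change of input distribution. A theoretical account was left open.

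We study the following question: how many training orbits force a nonlinear network to be invariant everywhere?

A known dimension count shows that one orbit per parameter, plus one, suffices. That count treats an orbit as a single equation, however large the group. One might hope to count $|G|-1$ equations per orbit instead, but this is wrong, because the network is chosen after the data. For example, if $s$ is invariant and $u$ is not, the single equation $s(x_i)=0$ makes the product $su$ constant on the whole orbit of $x_i$. We show that such savings are possible only when the first layer is itself partly symmetric. A partly symmetric layer has fewer free parameters, and the two effects balance.

### 1.1 Contributions

- For every compact group and every analytic architecture, we bound the number of orbits that force genuine invariance (Theorem 3.1). For translations and permutations, the bound does not depend on the input dimension.
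- For two-layer tanh networks, we obtain a bound that is linear in the width (Theorem 3.3).
- We prove lower bounds for tanh networks of every depth (Theorem 3.4). With a narrow first layer, they match the upper bound including its leading constant.
- We extend the comparison of augmentation, regularization and hard-wiring to nonlinear networks (Theorem 3.7).

### 1.2 Related Work

**Invariance from augmentation.** Exact invariance is understood for linear models (Lyle et al., 2020) and linear networks (Duan and Montúfar, 2025). Tahmasebi et al. (2026) study how many group elements are needed by projection estimators. For nonlinear networks, exact results are available for ensembles and infinite-width limits (Gerken and Kessel, 2024; Maass and Fontbona, 2024). Nordenfors and Flinth (2025) treat a single network, using a penalty on the distance to a prescribed space of equivariant weights. Shahverdi et al. (2026) show that identifiable networks computing an equivariant function are layerwise equivariant. Our results say when finite data force their hypothesis. Chlon and Chlon (2026) show that optima can break the symmetry when the model is too small to fit the target, so some assumption on the fit is unavoidable.

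**Identification from generic samples.** The closest earlier results are the theorem of Sontag (2002) and the finite witness theorem of Amir et al. (2023); see also Grohs and Trödler (2026) for tanh networks. In our setting they imply that $rd+q+1$ orbits suffice. We start from their dimension count, which by itself gains nothing from the group.

**Tools.** Lemma A.2 is a version of the slope filtration of Harder and Narasimhan (1975). Its proof uses the submodularity argument found in Aka et al. (2018), and it is related to the uncertainty inequality of Meshulam (1992). We also use the transcendence theorem of Ax (1971) and the identifiability theorems of Sussmann (1992) and Vlačić and Bölcskei (2021).

## 2 Preliminaries

"Analytic" means real analytic. "Almost every" refers to Lebesgue measure, so our results hold with probability one for independent inputs drawn from any density. We write $X=(x_1,\dots,x_n)$ for the training inputs.

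### 2.1 Representations and Multiplicities

A compact group $G$ acts orthogonally and nontrivially on $V=\mathbb R^d$. We replace $G$ by its image in $O(d)$, a compact analytic manifold with finitely many connected components. The symbols $\mathbb P_g$ and $\mathbb E_g$ refer to its Haar probability measure. A *module* is a finite-dimensional real representation of $G$.

**Definition 2.1.** The *multiplicity ratio* of $V$ is
$$\alpha=\max_{S\text{ irreducible}}\frac{\dim\operatorname{Hom}_G(S,V)}{\dim S}.$$

By complete reducibility, every module $M$ satisfies
$$\dim\operatorname{Hom}_G(M,V)\le\alpha\dim M.\tag{1}$$

**Example 2.2.** If $G$ permutes the coordinates freely, then $V$ is a multiple of the regular representation and $\alpha=d/|G|$. For cyclic translations of an image, $\alpha$ is therefore the number of color channels. For permutations of a point cloud in $\mathbb R^3$, we have $\alpha=3$ whatever the number of points.

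### 2.2 Analytic Networks

An *analytic model of size $(r,q)$* is a family
$$f_\theta(x)=F(\eta,Wx),\qquad\theta=(W,\eta)\in\Theta=\mathbb R^{r\times d}\times\mathbb R^q,$$
where $F:\mathbb R^q\times\mathbb R^r\to\mathbb R$ is analytic. The vector $\eta$ contains the first-layer biases and all later layers. This covers networks of any depth with tanh, sigmoid, softplus, GELU, SiLU or polynomial activations.

A *tanh network* of depth $L$ is fully connected, with biases, hidden widths $d_1=r,d_2,\dots,d_{L-1}$ and an affine scalar output. Sigmoid networks compute the same functions.

### 2.3 The Invariance Threshold

We call $\theta$ *invariant* if $f_\theta(gx)=f_\theta(x)$ for all $g\in G$ and $x\in V$, and we write $\Theta^{inv}$ for the set of such $\theta$. We call $\theta$ *consistent on $X$* if $f_\theta(gx_i)=f_\theta(x_i)$ for all $g$ and $i$. Every network that interpolates an augmented data set is consistent on it, whatever the labels.

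**Definition 2.3.** The *invariance threshold* $n^*$ is the least $n$ such that, for almost every $X\in V^n$, every $\theta$ that is consistent on $X$ is invariant.

The same property then holds for all $n\ge n^*$. For two-layer ReLU networks with biases $n^*=\infty$, since a non-invariant neuron can be inactive on all training orbits.

## 3 Main Results

### 3.1 The Threshold for Analytic Networks

Our first result, proved in Appendix A.2, holds for every group and every depth.

**Theorem 3.1.** *Consider an analytic model of size $(r,q)$, and let*
$$n>N(r,q):=2\alpha r+3r^2+q.$$
*Then for almost every $X\in V^n$, every $\theta$ that is consistent on $X$ is invariant.*

The conclusion covers all parameters at once, so it applies to any training algorithm that reaches a consistent network. The model has $rd+q$ parameters, which can be far more than $N(r,q)$.

The proof gives each group of rows of $W$ a weight $t\in(0,1]$, the fraction of a submodule that those rows fill. We show that each training orbit imposes conditions of total weight at least $1/2$ on a non-invariant network. The weighted number of first-layer parameters is only $\alpha r+O(r^2)$.

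**Remark 3.2.** For several outputs, apply the theorem to each coordinate. For equivariance with an orthogonal output module $Y$, apply it to $(x,y)\mapsto y\cdot f_\theta(x)$ on $V\oplus Y$. This is a model of size $(r+\dim Y,q)$.

### 3.2 The Threshold for Wide Two-Layer Networks

In a deep network with $d_2\ge r$, the term $r^2$ is at most $q$. In a wide two-layer network it dominates. For tanh it can be removed, as we prove in Appendix A.3.

**Theorem 3.3.** *Consider two-layer tanh networks of width $r$, and let $n>96(\alpha+1)r$. Then for almost every $X\in V^n$, every network that is consistent on $X$ is invariant.*

For translations of color images, a bounded number of examples per hidden neuron thus suffices at every resolution.

### 3.3 Sharpness

The following lower bound is proved in Appendix A.4.

**Theorem 3.4.** *Suppose $V$ contains $k\ge2$ copies of the trivial module and $k$ copies of a nontrivial character $\chi:G\to\{\pm1\}$. For tanh networks with all hidden widths at least $2$,*
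$$n^*>p_0:=2k(r-1)+\sum_{l=2}^{L-1}(d_l-1)d_{l-1}+d_{L-1}-1.$$

**Corollary 3.5.** *Let $G$ be finite, have a subgroup of index two, and permute the $d\ge2|G|$ coordinates freely. For tanh networks with all hidden widths at least $2$:*

1. *If $L=2$, or $d_2\ge r$, or $r\le d/|G|$, then $n^*$ lies within universal constant factors of $rd/|G|+q$.*
2. *If all hidden widths tend to infinity and $r^2=o(rd/|G|+q)$, then*
$$n^*=(1+o(1))\Big(\frac{2rd}{|G|}+q\Big).$$

The hypotheses hold for flips, quarter turns and cyclic translations of square color images with even side length. In these cases a two-layer network with $p$ parameters needs on the order of $p/|G|$ examples. In a deeper network the saving is confined to the first layer. In the regime of part 2, each later parameter costs one full example, regardless of the size of the group.

**Remark 3.6.** In Theorem 3.1, the dependence on $\alpha r$ is needed for every representation. Take $f_\theta(x)=(w_r\cdot x+b)\prod_{j<r}w_j\cdot x$. If $n$ orbits span $V$, then $\operatorname{Hom}_G(V,S)$ embeds in $S^n$ for each irreducible $S$, so $n\ge\alpha$. Each $w_j\ne0$ with $j<r$ can therefore be chosen orthogonal to $\lceil\alpha\rceil-1$ orbits. Some choice of $(w_r,b)$ then makes $f_\theta$ non-invariant. Hence $n^*>(r-1)(\lceil\alpha\rceil-1)$.

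### 3.4 Global Optima with Data Augmentation, Regularization and Hard-Wiring

Given labels $y\in\mathbb R^n$, define
$$\mathcal L(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2,\qquad\mathcal L^{da}(\theta)=\frac1n\sum_i\mathbb E_g(f_\theta(gx_i)-y_i)^2,$$
$$\mathcal R(\theta)=\frac1n\sum_i\operatorname{Var}_gf_\theta(gx_i).$$
Data augmentation minimizes $\mathcal L^{da}$. Regularization adds $\lambda\mathcal R$ to $\mathcal L$. Hard-wiring minimizes $\mathcal L$ over $\Theta^{inv}$.

We call $\theta^*$ *regular* if two conditions hold:

- The partial derivatives of $f_\theta$ with respect to $\theta$ at $\theta^*$ are linearly independent functions of $x$.
- The parameters computing $f_{\theta^*}$ form one orbit of a finite group $\Sigma$ of orthogonal maps of $\Theta$ that leave $\theta\mapsto f_\theta$ unchanged.

A two-layer tanh network is *reduced* if every neuron has a nonzero input weight vector and a nonzero output weight, and no two pre-activations agree up to sign. Reduced networks are regular (Sussmann, 1992; Fukumizu, 1996).

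**Theorem 3.7.** *Consider an analytic model of size $(r,q)$ and let $n\ge n^*$. Each of the following holds for almost every $X$.*

1. *(Distribution shift) For compact $\mathcal K\subset\Theta$ and $\mathcal D\subset V$ there are $C,\gamma>0$ such that, for all $\theta\in\mathcal K$ and all labels,*
$$\max_{x\in\mathcal D,\,g\in G}|f_\theta(gx)-f_\theta(x)|\le C\,\mathcal R(\theta)^\gamma\le C\,\mathcal L^{da}(\theta)^\gamma.$$
2. *(Regularization) Suppose $f_\theta$ is linear in its output-layer parameters. Fix any labels and $\mu>0$. As $\lambda\to\infty$, every limit point of critical points of $\mathcal L+\lambda\mathcal R+\mu\|\theta\|^2$ is invariant. The global minimizers stay bounded, and their limit points minimize $\mathcal L+\mu\|\theta\|^2$ over $\Theta^{inv}$.*
3. *(Data augmentation) Fix $\theta^*\in\Theta^{inv}$ before $X$ is drawn, put $y_i^*=f_{\theta^*}(x_i)$, and assume $n>N(2r+1,q)$. For $y=y^*$, every global minimizer of $\mathcal L^{da}$ computes $f_{\theta^*}$. Suppose moreover that $\theta^*$ is regular and lies in the interior of a closed ball $\mathcal K$ centered at $0$. Then for all $y$ in a neighborhood of $y^*$,*
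$$\operatorname*{arg\,min}_{\mathcal K}\mathcal L^{da}=\operatorname*{arg\,min}_{\mathcal K\cap\Theta^{inv}}\mathcal L.$$

The proof is in Appendix A.5. The last equality is exact even when the labels are noisy and the loss is positive. It is a nonlinear counterpart of the equality of global optima proved by Duan and Montúfar.

## 4 Conclusion

A single analytic network can learn genuine invariance from finitely many augmented examples. For tanh networks and standard image symmetries, in the regimes of Corollary 3.5, the number required is of order $rd/|G|+q$. This is in line with the reported benefits of more data and a narrower hidden layer, and with the reported robustness to distribution shift. It also identifies a limit of augmentation: a larger group does not lower the cost of the deeper layers.

## 5 Limitations and future work

We assume full orbits and generic inputs. We describe consistent networks and optima, and do not show that gradient descent reaches them. The constants in Theorem 3.7 and its admissible noise level are not explicit. Our bounds do not match for deep networks with $r^2\gg\alpha r+q$. The lower bound for tanh requires a subgroup of index two, and for other groups the best leading constant may be smaller than $2$.

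## References

- Aka, M., Breuillard, E., Rosenzweig, L., de Saxcé, N. Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.*, 2018.
- Amir, T., Gortler, S., Avni, I., Ravina, R., Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- Ax, J. On Schanuel's conjectures. *Ann. of Math.*, 1971.
- Bierstone, E., Milman, P. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.
- Chlon, M., Chlon, L. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.
- Duan, H., Montúfar, G. Understanding learning invariance in deep linear networks. arXiv:2506.13714, 2025.
- Fukumizu, K. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 1996.
- Gerken, J., Kessel, P. Emergent equivariance in deep ensembles. *ICML*, 2024.
- Grohs, P., Trödler, M. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
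- Harder, G., Narasimhan, M. S. On the cohomology groups of moduli spaces of vector bundles on curves. *Math. Ann.*, 1975.
- Lyle, C., van der Wilk, M., Kwiatkowska, M., Gal, Y., Bloem-Reddy, B. On the benefits of invariance in neural networks. arXiv:2005.00178, 2020.
- Maass, J., Fontbona, J. Symmetries in overparametrized neural networks: a mean field view. *NeurIPS*, 2024.
- Meshulam, R. An uncertainty inequality for groups of order $pq$. *European J. Combin.*, 1992.
- Moskalev, A., Sepliarskaia, A., Bekkers, E., Smeulders, A. On genuine invariance learning without weight-tying. *TAG-ML*, 2023.
- Nordenfors, O., Flinth, A. Data augmentation and regularization for learning group equivariance. arXiv:2502.06547, 2025.
- Shahverdi, V., Marchetti, G. L., Bökman, G., Kohn, K. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026.
- Sontag, E. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
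- Sussmann, H. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- Tahmasebi, B., Weber, M., Jegelka, S. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
- Vlačić, V., Bölcskei, H. Affine symmetries and neural network identifiability. *Adv. Math.*, 2021.

## A Appendix

### A.1 Auxiliary Lemmas

A nonzero analytic function on a connected analytic manifold has a null zero set. In particular:

**(Z)** The zero set of an analytic function on $G$ is a union of components of $G$ together with a null set.

**Lemma A.1.** *Let $O$ be an open subset of a Euclidean space, and let $\Psi$ be analytic on $O\times V^n$. Suppose the set of $X$ for which $\Psi(\cdot,X)$ has a zero is not null. Then there are an open ball $B\subset V^n$ and an analytic map $\xi:B\to O$ with $\Psi(\xi(X),X)=0$ on $B$.*

*Proof.* The zero set of $\Psi$ is a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, the projection of one of them to $V^n$ is a submersion at some point. The implicit function theorem gives a local section. ∎

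Consistency on $X$, and vanishing on all the orbits $Gx_i$, can each be written as one such equation by summing and integrating squares.

Given a countable list of analytic functions on $B$, call $X\in B$ *generic* if every listed function that vanishes at $X$ vanishes on all of $B$. Almost every point is generic. By listing minors, we can also make countably many analytic matrices have constant rank near a generic point.

For an analytic map $\pi$ on $B$ and a fixed $X\in B$, define
$$N_i(\pi)=\{v\in V:\ v\cdot\dot x_i=0\text{ for all }\dot X=(\dot x_1,\dots,\dot x_n)\in\ker D\pi(X)\}.$$
The space $N_1(\pi)\times\dots\times N_n(\pi)$ is orthogonal to $\ker D\pi(X)$. Therefore
$$\sum_{i=1}^n\dim N_i(\pi)\le\operatorname{rank}D\pi(X).\tag{2}$$

Call a subspace $\Lambda$ of a module $E$ *$t$-sparse* if $\dim(\Lambda\cap U)\le t\dim U$ for every submodule $U\subset E$.

**Lemma A.2.** *Let $\Lambda$ be a subspace of a module $E$.*

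*(a) If $\Lambda$ is $t$-sparse, then $\mathbb E_g\dim(N\cap g\Lambda)\le t\dim N$ for every subspace $N\subset E$.*

*(b) If $\Lambda\ne0$, there are submodules $0=U_0\subsetneq\dots\subsetneq U_J$ with $\Lambda\subset U_J$, and numbers $t_1\ge\dots\ge t_J>0$, such that the image of $\Lambda\cap U_j$ in $U_j/U_{j-1}$ is $t_j$-sparse and has dimension $t_j\dim(U_j/U_{j-1})$.*

*(c) For each $t>0$ there is a submodule $U$ such that $\dim(\Lambda\cap U)\ge t\dim U$ and the image of $\Lambda$ in $E/U$ is $t$-sparse.*

*(d) If $\Lambda_1\subset E_1$ and $\Lambda_2\subset E_2$ are $t$-sparse, so is $\Lambda_1\oplus\Lambda_2\subset E_1\oplus E_2$.*

*Proof.* (a) Put $\Phi(N)=\mathbb E_g\dim(N\cap g\Lambda)-t\dim N$. By (Z), the integrand is almost everywhere constant on each component, so $\Phi$ takes finitely many values. It is $G$-invariant and satisfies
$$\Phi(N+N')+\Phi(N\cap N')\ge\Phi(N)+\Phi(N').$$
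Hence a sum of maximizers is a maximizer, and the largest maximizer $U$ is a submodule. It follows that $\max\Phi=\dim(\Lambda\cap U)-t\dim U\le0$.

For (b) and (c), note that for submodules $U\subset U'$, the image of $\Lambda$ in $E/U$ meets $U'/U$ in dimension $\dim(\Lambda\cap U')-\dim(\Lambda\cap U)$.

(b) As long as $\Lambda\not\subset U_{j-1}$, choose a submodule $U_j\supsetneq U_{j-1}$ that maximizes
$$t_j=\frac{\dim(\Lambda\cap U_j)-\dim(\Lambda\cap U_{j-1})}{\dim U_j-\dim U_{j-1}}.$$
Maximality gives sparsity. It also gives $t_{j+1}\le t_j$, since otherwise $U_{j+1}$ would have been a better choice at step $j$.

(c) Choose $U$ to maximize $\dim(\Lambda\cap U)-t\dim U$.

(d) For a submodule $U\subset E_1\oplus E_2$, let $U'=U\cap E_1$ and let $U''$ be its projection to $E_2$. Then
$$\dim(U\cap(\Lambda_1\oplus\Lambda_2))\le\dim(U'\cap\Lambda_1)+\dim(U''\cap\Lambda_2)\le t\dim U.\qquad∎$$

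### A.2 Proof of Theorem 3.1

Suppose that the set of $X$ admitting a consistent, non-invariant $\theta$ is not null. We show that $n\le N(r,q)$.

**Step 1: A normal form.** A non-invariant $\theta$ has $W\ne0$. Apply Lemma A.2(b) to the row space $\Lambda$ of $W$, and put $r_j=t_j\dim(U_j/U_{j-1})$. Choose a basis $(e_s)$ of $\Lambda$ in blocks of sizes $r_1,\dots,r_J$, so that the first $j$ blocks span $\Lambda\cap U_j$. Let $C$ be the matrix expressing the rows of $W$ in this basis. Then
$$f_\theta(x)=H\big(\kappa,(e_s\cdot x)_s\big),\qquad\kappa=(\eta,C),\qquad H(\kappa,z)=F(\eta,Cz).$$
The vector $\kappa$ has at most $q+r^2$ entries.

Fix abstract modules $M_j\cong U_j/U_{j-1}$, and write $M_{\le j}=M_1\oplus\dots\oplus M_j$. We can write $e_s=\varphi(\beta_s)$, with $\varphi\in\operatorname{Hom}_G(M_{\le J},V)$ and $\beta_s\in M_{\le j}$ for $s$ in block $j$. These data satisfy three conditions:

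- $\varphi$ is injective.
- The $M_j$-components of the $\beta_s$ in block $j$ are independent and span a $t_j$-sparse subspace of $M_j$.
- The resulting function is not invariant.

All three are open conditions on $(\kappa,\varphi,\beta)$. For sparsity, this holds because the submodules of a given dimension form a compact set and intersection dimensions are upper semicontinuous.

There are finitely many types $(M_j,r_j)_j$ up to isomorphism. So for one type, Lemma A.1 gives an analytic map $X\mapsto(\kappa,\varphi,\beta)$ on a ball $B$ that satisfies the three conditions and whose network $f$ is consistent on $X$.

From now on $U_j=\varphi(M_{\le j})$ and $\Lambda=\operatorname{span}(e_s)$. The first $j$ blocks are a basis of $\Lambda\cap U_j$. By Lemma A.2(a), every subspace $\bar N\subset U_j/U_{j-1}$ satisfies
$$\mathbb P_g\big(\text{some }v\in g\Lambda\cap U_j\text{ has a nonzero image lying in }\bar N\big)\le t_j\dim\bar N.\tag{3}$$

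Let $h\in\{0,\dots,J\}$ be the number of indices with $t_j>1/2$. Then
$$\mathbb P_g(v\in g\Lambda)>\tfrac12\quad\Longrightarrow\quad v\in U_h.\tag{4}$$
Indeed, if $v\in U_j\setminus U_{j-1}$, then (3) applied to the line through its image gives $t_j>1/2$.

**Step 2: Derivatives along an orbit.** Put $f_g(x)=f(g^{-1}x)=H(\kappa,(ge_s\cdot x)_s)$. Fix $X\in B$ generic for the functions
$$X\mapsto\iint_{E\times E}\|D^kf_g(x_i)-D^kf_{g'}(x_i)\|^2\,dg\,dg',$$
where $1\le i\le n$, $k\ge0$ and $E$ is a union of components of $G$. Here $D^k$ differentiates in $x$ with the parameters held fixed. We fix $i$ until Step 5.

Call a union $E$ of components *$k$-flat* if the derivatives of $f_g$ at $x_i$ of orders $0,\dots,k$ do not depend on $g\in E$. Two $k$-flat sets of measure greater than $1/2$ intersect, so their union is $k$-flat. Let $E_k$ be the largest $k$-flat set of measure greater than $1/2$, when one exists. By consistency, $G=E_0\supset E_1\supset\cdots$.

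This sequence has a last term $E_K$. Otherwise it would stabilize, and by analyticity the functions $f_g$ would coincide for $g$ in a set of measure greater than $1/2$. That set lies in one coset of the stabilizer of $f$. The stabilizer would then be all of $G$, contrary to non-invariance.

The *contractions* of a symmetric tensor $T$ of order $k\ge1$ are the vectors $T[\cdot,y,\dots,y]$ with $y\in V$. Say that $T$ is *supported on* a subspace $U$ if all its contractions lie in $U$. By polarization, this means $T\in\operatorname{Sym}^kU$. We have
$$D^kf_g(x_i)=\sum_{s_1,\dots,s_k}\partial_{s_1}\cdots\partial_{s_k}H\big(\kappa,(ge_s\cdot x_i)_s\big)\;ge_{s_1}\otimes\dots\otimes ge_{s_k}.\tag{5}$$
This tensor is supported on $g\Lambda$. It is supported on $U_j$ exactly when every coefficient in (5) with an index in a block after $j$ vanishes.

For $1\le k\le K$, the tensor (5) is the same for all $g\in E_k$. By (4), it is then supported on $U_h$.

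**Step 3: Conditions that involve only the first blocks.** For $h\le j\le J$, let $\pi_j(X)$ consist of $\kappa$ and the $e_s$ in the first $j$ blocks. Put $A_{ij}=N_i(\pi_j)\cap U_j$. These spaces increase with $j$.

*Claim.* Let $g,g'\in E_k$ and $j\ge h$. If $D^{k+1}f_g(x_i)$ and $D^{k+1}f_{g'}(x_i)$ are both supported on $U_j$, then every contraction of their difference lies in $A_{ij}$.

By genericity, the identity
$$D^kf_g(x_i)[y,\dots,y]=D^kf_{g'}(x_i)[y,\dots,y]$$
holds throughout $B$. Differentiate it along $\dot X\in\ker D\pi_j$, using (5). Along this direction $\dot\kappa=0$, and $\dot e_s=0$ in the first $j$ blocks.

Each remaining term containing some $\dot e_s$ is multiplied by a partial derivative of $H$ of order $k$ or $k+1$ with $s$ among its indices. Such a derivative vanishes: by hypothesis for order $k+1$, and by the end of Step 2 for order $k\ge1$. What is left is
$$\big(D^{k+1}f_g(x_i)-D^{k+1}f_{g'}(x_i)\big)[\dot x_i,y,\dots,y]=0,$$
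which proves the claim.

**Step 4: Each orbit has weight at least $1/2$.** Put $c_{ih}=\dim A_{ih}$. For $j>h$, let $\bar A_{ij}$ be the image of $A_{ij}$ in $U_j/U_{j-1}$, and put $c_{ij}=\dim\bar A_{ij}$. We prove
$$\tfrac12c_{ih}+\sum_{j>h}t_jc_{ij}\ge\tfrac12.\tag{6}$$
We may assume $A_{ih}=0$.

For $g\in G$, let $k(g)$ be the largest $k\le K$ with $g\in E_k$, and put $T_g=D^{k(g)+1}f_g(x_i)$. The *level* of $g$ is the least $j\ge h$ such that $T_g$ is supported on $U_j$.

Choose $g_0\in E_K$ whose level $j_0$ is minimal within $E_K$, and put $T'_g=D^{k(g)+1}f_{g_0}(x_i)$. If $g\in E_K$, then $T'_g=T_{g_0}$. If $g\notin E_K$, then $T'_g$ is supported on $U_h$ by Step 2. In both cases the claim applies: when $g$ has level $j$, the contractions of $T_g-T'_g$ lie in $A_{ij}$. There are three cases.

1. *$g$ has level $h$.* Then $T_g=T'_g$. By (Z) and the maximality of $E_{k(g)+1}$, such $g$ outside $E_K$ form a null set. Such $g$ inside $E_K$ exist only if $j_0=h$. Up to a null set they lie in a $(K+1)$-flat set, so their measure is at most $1/2$.

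2. *$g$ has level $j>h$, and either $g\notin E_K$ or $j>j_0$.* Then $T'_g$ is supported on $U_{j-1}$. Some contraction $v\in g\Lambda\cap U_j$ of $T_g$ lies outside $U_{j-1}$. Its image is a nonzero element of $\bar A_{ij}$.

3. *$g\in E_K$ has level $j_0>h$.* For each such $g$, the vector $v_g=T_g[\cdot,y,\dots,y]$ lies outside $U_{j_0-1}$ for almost every $y$. By Fubini's theorem, one $y$ works for almost all of these $g$. The image $\bar v_g$ is then a nonzero element of $\bar A_{ij_0}+\mathbb R\bar v_{g_0}$.

By (3), level $j>h$ has measure at most $t_jc_{ij}$, plus an extra $t_{j_0}\le1/2$ if $j=j_0$. Level $h$ has measure at most $1/2$ if $j_0=h$, and measure zero otherwise. Exactly one of these two extra terms occurs, so $1\le\frac12+\sum_{j>h}t_jc_{ij}$. This proves (6).

**Step 5: Summation.** Put $p_l=\alpha\dim M_l+r_l\dim M_{\le l}$. The map $\pi_j$ is a function of $\kappa$, of $\varphi$ restricted to $M_{\le j}$, and of the $\beta_s$ in the first $j$ blocks. Also $c_{ih}+\dots+c_{ij}\le\dim A_{ij}$, because $A_{i,l-1}\subset A_{il}\cap U_{l-1}$. By (1) and (2),
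$$\sum_i(c_{ih}+\dots+c_{ij})\le q+r^2+p_1+\dots+p_j.$$

Set $\tau_h=1/2$, $\tau_j=t_j$ for $h<j\le J$, and $\tau_{J+1}=0$. Multiply the last inequality by $\tau_j-\tau_{j+1}\ge0$ and sum over $h\le j\le J$. Using (6), we get
$$\frac n2\le\frac{q+r^2}{2}+\sum_{l=1}^J\min(t_l,\tfrac12)\,p_l.$$
The $t_l$ are nonincreasing, so $t_l\dim M_{\le l}\le r_1+\dots+r_l\le r$. Hence $t_lp_l\le(\alpha+r)r_l$, and the last sum is at most $\alpha r+r^2$. This gives $n\le2\alpha r+3r^2+q$. ∎

### A.3 Proof of Theorem 3.3

We use two published results.

**Theorem (Ax, 1971).** *Let $y_1,\dots,y_k$ be analytic functions on a connected analytic manifold, with no nontrivial rational linear combination constant. Then the transcendence degree of $\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ over $\mathbb R$ is at least $k$ plus the generic rank of the Jacobian of $(y_1,\dots,y_k)$.*

**Lemma (Sussmann, 1992).** *If $z_1,\dots,z_m$ are nonconstant affine functions, distinct up to sign, then $1,\tanh z_1,\dots,\tanh z_m$ are linearly independent.*

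If $f$ is consistent on $X$ but not invariant, then some difference $f\circ g-f$ is nonzero and vanishes on all the orbits $Gx_i$. After merging neurons, this difference is a reduced network
$$u(x)=a_0+\sum_{j=1}^ma_j\tanh z_j(x),\qquad z_j(x)=w_j\cdot x+b_j,\qquad1\le m\le2r.$$

Suppose this happens for a non-null set of $X$. Being reduced is an open condition. So for some $m$, Lemma A.1 gives an analytic family $X\mapsto\xi=(a,w,b)$ of reduced networks on a ball $B$, with $u(gx_i)=0$ for all $g$ and $i$. We show that
$$n\le\max\{16m(\alpha+2),\ 32\alpha(m+1)+20m+2\}.\tag{7}$$
The right side is at most $96(\alpha+1)r$, which proves the theorem. We may assume $n\ge16m(\alpha+2)$.

Let $G'$ be a countable dense subset of $G$. Fix $X\in B$ generic, in such a way that the following have locally constant rank:

- $D\xi$ and each $D(\xi,x_i)$;
- the matrices $\mathbb E_g(gv)(gv)^{\mathrm T}$ for $v=w_j\pm w_l$;
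- every finite family of rational combinations of the vectors $gw_j$ with $g\in G'$.

We also require that, if $(z_j\pm z_l)(g^{-1}x_i)$ vanishes for all $g$ in a component, it does so throughout $B$.

**Step 1: Neurons rarely coincide.** Say that neuron $j$ is *isolated at $(g,i)$* if $z_j(g^{-1}x_i)\ne\pm z_l(g^{-1}x_i)$ for all $l\ne j$. Say that it is *exposed at $i$* if this holds for a set of $g$ of measure at least $1/2$.

Fix $l\ne j$ and a sign, and write $z_j\pm z_l=v\cdot x+b$. We claim
$$\sum_i\mathbb P_g(gv\cdot x_i+b=0)\le\alpha+2.\tag{8}$$
If $v=0$, then $b\ne0$ and the sum is zero. Otherwise, let $M$ be the span of $Gv$ at the base point, and let $\delta=\dim M$.

Near the base point, the orthogonal projection $\Pi$ onto the span of $Gv$ is equivariant, analytic in $X$, and maps $M$ isomorphically onto that span. So $v=\Pi\beta$ with $\beta\in M$ analytic in $X$. By (1), the map $X\mapsto(v,b)$ has rank at most $\alpha\delta+\delta+1$.

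If $gv\cdot x_i+b=0$ on a component, differentiating in $X$ shows that $gv\in N_i(v,b)$ on that component. The line $\mathbb Rv$ is $(1/\delta)$-sparse in $M$. By (Z) and Lemma A.2(a), the $i$th term of (8) is therefore at most $\dim N_i(v,b)/\delta$. Now (2) gives (8).

Summing (8) over $l$ and both signs shows that each neuron fails to be exposed at no more than $4m(\alpha+2)\le n/4$ indices.

**Step 2: Choosing one orbit.** Let $\varrho$ be the rank of the differential of $X\mapsto(w_1,\dots,w_m)$. Choose $\varrho$ entries of these vectors with independent gradients. By Step 1 and Markov's inequality, there are at least $n/2$ indices $i$ at which at least $\varrho/2$ of these entries belong to exposed neurons.

By (2), $\sum_i\dim N_i(\xi)\le\varrho+2m+1$. We can therefore fix one of these indices $i$ such that $c=\dim N_i(\xi)$ satisfies
$$nc\le2(\varrho+2m+1).\tag{9}$$

By the constant rank theorem, the fiber of $\xi$ through $X$ projects, in the $i$th input, locally onto a connected analytic submanifold $S\ni x_i$ of codimension $c$. With the parameters fixed at $\xi(X)$, we have $u(g^{-1}x)=0$ for all $x\in S$ and $g\in G$. Since $u\not\equiv0$, we have $c\ge1$.

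**Step 3: Rational relations among the weights.** Let $\Gamma$ be the rational span of the $gw_j$ with $g\in G'$. Let $\Gamma_0$ consist of those $v\in\Gamma$ for which $v\cdot x$ is constant on $S$. The real span $Z$ of $\Gamma_0$ is normal to $S$, so $\dim Z\le c$.

*Claim.* There are $g_1,\dots,g_c\in G'$ such that
$$P:=\Gamma_0+\operatorname{span}_{\mathbb Q}\{g_tw_l:\ t\le c,\ l\le m\}$$
contains $gw_j$ whenever $g\in G'$ and neuron $j$ is isolated at $(g,i)$.

Let $\mathbb K$ be the fraction field of the analytic functions on $S$. A *relation at $g\in G'$* is a tuple $Q=(Q_1,\dots,Q_m)$ of real polynomials such that
$$\sum_jQ_j\big(\tanh z_j(g^{-1}x)\big)=0\quad\text{on }S.$$
Put $\tilde Q_j(s)=(1-s^2)Q_j'(s)$, and define
$$\nabla Q=\sum_j\tilde Q_j\big(\tanh z_j(g^{-1}x)\big)\otimes[gw_j]\ \in\ \mathbb K\otimes_{\mathbb Q}(\Gamma/\Gamma_0).$$

We first show that these vectors, over all relations at all $g\in G'$, span a $\mathbb K$-space of dimension at most $c$. Take finitely many relations. The classes $[gw_j]$ that occur in them generate a free abelian group, with a basis $[v_1],\dots,[v_k]$. Put $y_s=v_s\cdot x$ and $E_s=e^{2y_s}$ on $S$. No nontrivial rational combination of the $y_s$ is constant.

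Let $\nu$ be the real dimension of the span of the $v_s$. Then $\operatorname{trdeg}\mathbb R(y)\le\nu$, and the Jacobian of $y$ on $S$ has rank at least $\nu-c$. Ax's theorem gives
$$\operatorname{trdeg}\mathbb R(E_1,\dots,E_k)\ge k+(\nu-c)-\nu=k-c.$$

On $S$, each pre-activation that occurs is a constant plus an integer combination of the $y_s$. Each relation is therefore a rational function of $k$ variables that is defined and zero at $(E_1,\dots,E_k)$. The coordinates of $\nabla Q$ in the basis $[v_s]$ are its derivatives $2E_s\,\partial/\partial E_s$. By the Jacobian criterion, the gradients of such rational functions span a space of dimension at most $k-\operatorname{trdeg}\mathbb R(E)\le c$, as required.

Now choose $g_1,\dots,g_c$ so that the relations at these elements give a spanning set of the $\nabla Q$. Then every $\nabla Q$ lies in $\mathbb K\otimes(P/\Gamma_0)$.

Let $\psi:\Gamma\to\mathbb Q$ be any $\mathbb Q$-linear map that vanishes on $P$. Applying $\psi$ to $\nabla Q$ shows that, whenever $Q$ is a relation at $g$, so is $(\psi(gw_j)\tilde Q_j)_j$. Start from the relation $u(g^{-1}x)=0$, iterate this operation, and evaluate at $x_i$. We find that all derivatives at $s=0$ of
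$$s\mapsto a_0+\sum_ja_j\tanh\big(z_j(g^{-1}x_i)+s\,\psi(gw_j)\big)$$
vanish. This function is therefore identically zero.

If neuron $j$ is isolated, its argument differs up to sign from all the others. Since $a_j\ne0$, Sussmann's lemma forces $\psi(gw_j)=0$. As $\psi$ was arbitrary, $gw_j\in P$. This proves the claim.

**Step 4: The exposed weights have few degrees of freedom.** We now let $X$ vary again. Put $\Omega=(V^n)^*$, and regard the differential $Dw_j$ at the base point as an element of $V\otimes\Omega$, with $G$ acting on the first factor only.

Choose a basis $(\zeta_s)$ of $Z$ from $\Gamma_0$. Writing each $\zeta_s$ as a rational combination of vectors $gw_l$ makes it an analytic function of $X$. Let
$$\mathcal P=\operatorname{span}_{\mathbb R}\{g_tDw_l,\ D\zeta_s\},\qquad\text{so that}\qquad\dim\mathcal P\le c(m+1).$$

Suppose $g\in G'$ and neuron $j$ is isolated at $(g,i)$. By Step 3, at the base point
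$$gw_j-\sum_{t,l}q_{tl}\,g_tw_l=\sum_s\lambda_s\zeta_s$$
with rational $q_{tl}$ and real $\lambda_s$. Because ranks are locally constant, this equation persists nearby, with the same $q_{tl}$ and with $\lambda_s$ analytic in $X$. Differentiating it gives
$$g\,Dw_j\in\mathcal P+Z\otimes\Omega.\tag{10}$$
Isolation is an open condition on $g$, so (10) extends by continuity to all $g\in G$ at which neuron $j$ is isolated.

By Lemma A.2(c), there is a submodule $U\subset V$ with $\dim U\le4c$ such that the image $\bar Z$ of $Z$ in $V/U$ is $\frac14$-sparse. By Lemma A.2(d), $\bar Z\otimes\Omega$ is $\frac14$-sparse in $(V/U)\otimes\Omega$.

Let $\Xi$ be the image of $\mathcal P+Z\otimes\Omega$ in $(V/U)\otimes\Omega$. Apply Lemma A.2(c) to $\Xi$ with $t=3/8$. We get a submodule $\mathcal U$ such that $\Xi$ is $\frac38$-sparse modulo $\mathcal U$ and
$$\tfrac38\dim\mathcal U\le\dim(\Xi\cap\mathcal U)\le\dim\mathcal P+\tfrac14\dim\mathcal U.$$
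Thus $\dim\mathcal U\le8c(m+1)$.

For an exposed neuron, (10) holds with probability at least $1/2>3/8$. By Lemma A.2(a), the image of $Dw_j$ in $(V/U)\otimes\Omega$ must lie in $\mathcal U$.

Each direction $\dot X$ defines, by evaluation, an element of $\operatorname{Hom}_G(\mathcal U,V/U)$. This element depends linearly on $\dot X$ and determines $\dot w_j$ modulo $U$ for all exposed $j$. Since $V/U$ embeds in $V$, (1) and Step 2 give
$$\varrho/2\le\alpha\dim\mathcal U+m\dim U\le8\alpha c(m+1)+4cm.$$
Substituting into (9) and dividing by $c\ge1$ yields $n\le32\alpha(m+1)+20m+2$. This proves (7). ∎

### A.4 Proof of Theorem 3.4

We use the following identifiability result of Vlačić and Bölcskei (2021). Consider feed-forward tanh networks, not necessarily fully connected, that satisfy three conditions:

- Every neuron has a nonzero incoming weight.
- Every neuron has a path of nonzero weights to the output.
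- No two neurons have the same parents, incoming weights and bias up to a common sign.

Two such networks compute the same function only if they differ by relabeling neurons and changing signs.

Choose $k$ invariant coordinates and $k$ coordinates that transform by $\chi$. Call one of the latter $t$, and collect the other $2k-1$ coordinates in $x'$. An element $g$ with $\chi(g)=1$ fixes $(x',t)$. An element with $\chi(g)=-1$ sends it to $(\tau x',-t)$, for a fixed involution $\tau\ne I$.

Use one neuron in each hidden layer to compute $\sigma(t)=\tanh\circ\dots\circ\tanh(t)$, which is odd and strictly increasing. Use the remaining neurons for an arbitrary network $f^0_\omega(x')$ without output bias. Its parameter $\omega$ has $p_0$ entries. For $A>0$, put
$$f(x)=f^0_\omega(x')+A\sigma(t),\qquad\Delta_\omega(x')=f^0_\omega(x')-f^0_\omega(\tau x').$$
Then $f$ is constant on the orbit of $x$ exactly when
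$$\Delta_\omega(x')+2A\sigma(t)=0.\tag{11}$$
The left side is strictly increasing in $t$, so $f$ is never invariant.

The function $\Delta_\omega$ is computed by two parallel copies of $f^0_\omega$. For $\omega$ in a dense open set, this network satisfies the three conditions above. On that set, $\omega\mapsto\Delta_\omega$ is finite-to-one.

Choose $\omega$ in this set so that the span of the functions $\partial\Delta_\omega/\partial\omega_l$ has maximal dimension. That dimension is $p_0$. Otherwise, the directions in which the derivative of $\Delta_\omega$ is the zero function would form, near $\omega$, a smooth vector bundle of positive rank. Then $\Delta_\omega$ would be constant along an integral curve, contradicting finiteness of the fibers.

Take $n=p_0$. By linear independence, there are $x'_1,\dots,x'_n$ for which the matrix $(\partial\Delta_\omega(x'_i)/\partial\omega_l)_{i,l}$ is invertible. For $A$ large enough, we can choose $t_i$ so that (11) holds at each $(x'_i,t_i)$. By the implicit function theorem, these $n$ equations can be solved for $\omega$ at all nearby inputs. So an open set of $X$ admits a consistent, non-invariant network, and $n^*>p_0$. ∎

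*Proof of Corollary 3.5.* Here $k=\alpha=d/|G|\ge2$, and
$$q=r+\sum_{l=2}^{L-1}d_l(d_{l-1}+1)+d_{L-1}+1.$$
A termwise comparison gives $3p_0\ge2\alpha r+q$, which is the lower bound in part 1. The upper bound follows from Theorem 3.3 if $L=2$. In the other two cases $r^2\le\alpha r+q$, and it follows from Theorem 3.1. Under the assumptions of part 2, both $p_0$ and $N(r,q)$ equal $(1+o(1))(2\alpha r+q)$. ∎

### A.5 Proof of Theorem 3.7

**Lemma A.3.** *Consider an analytic model of size $(r,q)$, and let $n>N(r+1,q)$. For almost every $X$, any member $u$ that vanishes on all the orbits $Gx_i$ is identically zero.*

*Proof.* Choose $w\in V$ not fixed by $G$. Both $u$ and $x\mapsto(w\cdot x)u(x)$ are consistent on $X$. They belong to models of sizes $(r,q)$ and $(r+1,q)$, so both are invariant by Theorem 3.1. Hence $u(x)\,(w\cdot gx-w\cdot x)=0$ for all $g$ and $x$, which forces $u\equiv0$. ∎

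**Part 1.** We may enlarge $\mathcal K$ and $\mathcal D$ to closed balls. On the compact subanalytic set $\mathcal K\times\mathcal D\times G$, the analytic function $f_\theta(gx)-f_\theta(x)$ vanishes wherever $\mathcal R(\theta)$ does, because $n\ge n^*$. Under exactly this inclusion of zero sets, the Łojasiewicz inequality (Bierstone and Milman, 1988) bounds its absolute value by $C\mathcal R^\gamma$. The bias–variance decomposition on each orbit gives $\mathcal R\le\mathcal L^{da}$.

**Part 2.** At a critical point, the derivative along a rescaling of the output layer vanishes. This gives
$$\lambda\mathcal R(\theta)\le\frac1n\sum_i\big(y_i-f_\theta(x_i)\big)f_\theta(x_i)\le\frac{\|y\|^2}{4n}.$$
Every limit point therefore has $\mathcal R=0$, and is invariant.

Global minimizers $\theta_\lambda$ exist because $\mu>0$. For every $\theta'\in\Theta^{inv}$ they satisfy
$$\mathcal L(\theta_\lambda)+\mu\|\theta_\lambda\|^2\le\mathcal L(\theta')+\mu\|\theta'\|^2.$$
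Taking $\theta'=0$ shows that they are bounded. Passing to a limit point proves the last assertion.

**Part 3.** Write $\theta^*=(W^*,\eta^*)$. The functions $f_\theta-f_{\theta^*}$ belong to an analytic model of size $(2r,q)$. For $y=y^*$ the minimum of $\mathcal L^{da}$ is zero, so Lemma A.3 gives the first assertion.

The directional derivatives of $f_\theta$ at $\theta^*$ are
$$x\mapsto\partial_\eta F(\eta^*,W^*x)\cdot\dot\eta+\partial_zF(\eta^*,W^*x)\cdot\dot Wx,$$
where $z$ denotes the second argument of $F$. They also belong to a model of size $(2r,q)$. By Lemma A.3 and regularity, none with $(\dot W,\dot\eta)\ne0$ vanishes on all the orbits. So for $y=y^*$, the Hessian of $\mathcal L^{da}$ at $\theta^*$ is positive definite, and the zero set of $\mathcal L^{da}$ is $\Sigma\theta^*$.

By continuity and compactness, there is an open ball $\mathcal B\subset\mathcal K$ around $\theta^*$ such that, for all $y$ near $y^*$, the loss $\mathcal L^{da}$ is strictly convex on $\mathcal B$ and all its minimizers over $\mathcal K$ lie in $\Sigma\mathcal B$. These minimizers then form a single $\Sigma$-orbit, and so compute a single function $f$.

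For each $g\in G$, the map $(W,\eta)\mapsto(Wg,\eta)$ preserves both $\mathcal K$ and $\mathcal L^{da}$. Hence $f\circ g=f$, and all the minimizers lie in $\Theta^{inv}$. On $\Theta^{inv}$ we have $\mathcal L^{da}=\mathcal L$, so the two sets of minimizers coincide. ∎
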